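# Minimax Redundancy of the Bayesian Block Model Code on Sparse $L^p$ Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian evidence of the stochastic block model defines a code for graphs. We ask how much this code loses when the data come from a richer model with heavy-tailed degrees. We allow every model on $n$ vertices with i.i.d. latent states and edge probabilities $\min\{W(x_u,x_v)/n,1\}$, where $\|W\|_p\le d$, the exponent $p>1$ is fixed, and $1\le d\le\log n$. We find the minimax redundancy of this class. It is attained by the plain block model with uniform priors, summed over block assignments and averaged over the number of blocks. Our bounds match up to a constant when $d$ exceeds some fixed iterated logarithm of $n$, and otherwise up to a factor that grows more slowly than every iterated logarithm. For $p=2$ and bounded $d$, the rate in this sense is $n/[\log n\,(\log\log n)^2(\log\log\log n)^2\cdots]$. On such data, the same rate bounds the expected log Bayes factor of any competing model.

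## I. Introduction

Many network models give each vertex a hidden state and let the states set the edge probabilities. The *stochastic block model* (SBM) allows finitely many states [2]. Real degree distributions are often heavy tailed, which led to the degree-corrected block model (DC-SBM) [3]. Mixed membership and latent space models enlarge the state space further [4], [5].

Yan [1] proposed a Bayesian framework for choosing a model variant and a number of blocks together, and interpreted the integrated likelihood as a universal code. The comparison between variants in that paper assumes that the plain, or "vanilla", SBM can stand in for the source of general data once it has enough blocks. Yet on its heavy-tailed example, a network of political blogs, the vanilla SBM never catches up with the DC-SBM. This raises a general question. If the source is an arbitrary latent state model with heavy tails, how much does the vanilla code lose, and can any other code lose less?

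Our main contribution is an answer for all sparse models whose kernel has a bounded $p$th moment. We assume no smoothness, low rank, positivity or boundedness. The worst-case loss is a product of powers of the iterated logarithms of $n$, and no code has a substantially smaller one. The vanilla code achieves this without knowing the moment exponent or the density. The result concerns the full evidence, which sums over block assignments, and not the maximum over assignments used in the experiments of [1].

Section II reviews universal coding and earlier work. Section III states the main theorem and proves its upper bound. Section IV proves the lower bound for all competing models, and then turns to Bayes factors and degree correction.

## II. Background and related work

### A. Bayesian evidence and description length

A probability law $Q$ on graphs is a code with lengths $-\log Q(G)$. All logarithms are natural. If $G$ has law $P$, the expected excess length, or *redundancy*, is
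$$\mathrm{KL}(P\|Q)=\mathbb E[-\log Q(G)]-\mathrm{Ent}(G),\tag{1}$$
where $\mathrm{Ent}$ is Shannon entropy. The *minimax redundancy* of a class of sources is $\inf_Q\sup_P\mathrm{KL}(P\|Q)$ [6], [7]. The integrated likelihood of the SBM and its reading as a description length are developed in [1], [8], [9]. Cerqueira and Leonardi [10] bound the loss of such a code when the source is itself an SBM. Lemma 1(a) below is a crude bound of the same kind.

### B. Universal coding of graphs

Abbe [11] studied the entropy of the SBM. Bhatt et al. [12] gave codes that are optimal to first order for a bounded number of blocks. The closest work is by Delgosha and Anantharam [13], [14]. Their codes are asymptotically optimal along sequences with a local weak limit, and along samples of growing degree from a fixed, possibly heavy-tailed, graphon. Those guarantees hold for one limit object at a time. We know of no earlier minimax rate over a class of unbounded kernels.

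Our sources are the inhomogeneous random graphs of [15], under the $L^p$ condition that Borgs et al. [16] introduced to accommodate power laws. Block approximations are widely used to estimate such kernels [17]–[19], with consistency when the degree diverges. At bounded degree, the usual regularity methods break down [20]. We will approximate the law of the graph without approximating its kernel.

### C. Borrowed tools

The upper bound uses the soft covering method of Wyner [21] and of Han and Verdú [22]. It also uses Lindeberg's idea of replacing one variable at a time, and the continuity of entropy under couplings, as exploited in [23]. The lower bound uses the classical device of averaging over a prior on sources [7].

## III. Redundancy of the Bayesian SBM code

In this section we define the sources and the code, state the main theorem, and prove that the code achieves the stated rate.

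### A. Latent state models

A *kernel* is a symmetric measurable function $W:X^2\to[0,\infty)$ on a probability space $(X,\mu)$. Draw states $x_1,\dots,x_n$ independently from $\mu$. Then join each pair $u,v$ independently with probability $\min\{W(x_u,x_v)/n,1\}$. Let $P_W$ be the law of the resulting graph on $[n]$. An SBM with $k$ blocks is the case $|X|=k$.

Let $\mathcal W(p,d)$ be the class of kernels with $\|W\|_p\le d$. Their expected average degree is at most $d$. A degree-corrected kernel has finite norm when its vertex weights have a finite $p$th moment. Every power law with exponent above $2$ is therefore covered by some $p>1$.

### B. Bayesian code for the SBM

For an assignment $g:[n]\to[k]$, let $n_s$ be the size of block $s$. Let $N_{st}$ and $m_{st}$ count the vertex pairs and the edges between blocks $s$ and $t$, with $N_{ss}=\binom{n_s}2$. Integrating the parameters against uniform priors gives, as in [1],
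$$P(G,g\mid M_k)=\frac{1}{\binom{n+k-1}{k-1}\binom{n}{n_1,\dots,n_k}}\prod_{s\le t}\frac1{(N_{st}+1)\binom{N_{st}}{m_{st}}}.\tag{2}$$
With a uniform prior on $k$, the *vanilla code* is
$$Q(G)=\frac1n\sum_{k=1}^n\sum_gP(G,g\mid M_k).\tag{3}$$

Write $G\triangle G'$ for the set of pairs on which two graphs differ.

**Lemma 1.** *Let $n\ge2$.*

*(a) If $P'$ is a mixture of SBMs with $k\le n$ blocks, then $Q(G)\ge n^{-3k^2}P'(G)$ for all $G$.*

*(b) Adding or deleting an edge changes (2) by a factor of at most $n^2$.*

*(c) If $\mathbb E|G\triangle G'|\le\delta$, then $\mathrm{Ent}(G\triangle G')\le2\delta\log n+1$.*

*Proof.* Under any SBM, assignments with the same block sizes are equally likely. Given $g$, so are graphs with the same counts $m_{st}$. The probability of $(G,g)$ is thus at most $\binom n{n_1,\dots,n_k}^{-1}\prod\binom{N_{st}}{m_{st}}^{-1}$. The other factors in (2) and (3) have product at least $n^{-1}(n+1)^{1-k}n^{-k(k+1)}\ge n^{-3k^2}$. This proves (a), term by term in $g$.

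Part (b) follows from the ratio of consecutive binomial coefficients. For (c), put $\delta'=\mathbb E|G\triangle G'|$. Subadditivity and concavity bound the entropy by $\delta'\log(en^2/\delta')$, and $\delta'\log(e/\delta')\le1$. ∎

### C. The minimax rate

Put $L_0=n$ and $L_j=\log L_{j-1}$. Define
$$\rho_j=\min\Big\{1,\frac d{L_j}\Big\},\qquad \Phi_J=nd\,\rho_1^{\,p-1}\prod_{j=2}^J\rho_j^{\,p(p-1)^{j-1}}.$$

**Theorem 1.** *Fix $p>1$ and an integer $J\ge1$. There is a constant $C=C(p,J)$ such that, for all $n\ge C$ and $1\le d\le\log n$,*
$$C^{-1}\rho_{J+1}^{\,C}\,\Phi_J\ \le\ \inf_{Q'}\sup_{W\in\mathcal W(p,d)}\mathrm{KL}(P_W\|Q')\ \le\ \sup_{W\in\mathcal W(p,d)}\mathrm{KL}(P_W\|Q)\ \le\ C\,\Phi_J .$$
*The infimum is over all probability laws on graphs with vertex set $[n]$.*

If $d\ge L_{J+1}$, then $\rho_{J+1}=1$, and $Q$ is minimax up to a constant. In general the two ends differ by a factor $O(L_{J+1}^C)=o(L_J)$, and $J$ is arbitrary. For fixed $d$ and every $J\ge2$, both middle quantities equal
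$$\frac n{(\log n)^{p-1}}\;\prod_{j=2}^JL_j^{-p(p-1)^{j-1}}\;\cdot L_J^{o(1)}.$$
Within the stated range of $d$, they are $o(nd)$ exactly when $d=o(\log n)$.

The product has an intuitive explanation. The code can afford polynomially many blocks, so a vertex is costly only if the graph reveals about $\log n$ nats of its state. For a vertex of moderate degree, this requires neighbors that can be sorted into roughly $\log n$ kinds. Each of those neighbors must then reveal about $\log\log n$ nats, and so on. The moment condition limits the supply of vertices at every level.

We now prove the upper bound. Throughout, $n$ is large, and asymptotic notation is uniform in $d$ and $W$. We may take $J\ge2$, since $\Phi_J$ is nonincreasing in $J$. We may also take $X$ finite. Indeed, the averages of $W$ over suitable finite partitions stay in $\mathcal W(p,d)$ and converge to $W$ in $L^1$, and (1) is continuous in $P$ for fixed $n$.

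### D. From edits to description length

Suppose $X$ is partitioned into four *classes*, and let $c_v$ be the class of $x_v$. Let $R\subset X^2$ be a symmetric union of products of classes. Call a pair $u,v$ *reserved* if $(x_u,x_v)\in R$. This depends only on $c=(c_v)$. Let $G^\circ$ be $G$ without its reserved edges.

A *classed SBM* has blocks $(a,i)\in[4]\times[K]$, treats $a$ as the class, and has no reserved edges.

**Lemma 2.** *Suppose $(G^\circ,c)$ can be coupled with a sample $(G^*,c)$ from a mixture of classed SBMs, with the same classes and $\mathbb E|G^\circ\triangle G^*|\le\delta$. If $4K\le n$ and $0<w\le n/2$, then*
$$\mathrm{KL}(P_W\|Q)\le(4\delta+96K^2)\log n+1+n\int_R\Big(W\log_+\frac Ww+2w\Big)\,d\mu^2 .$$

*Proof.* Take (2) with $k=4K$, omit the factors of reserved block pairs, and sum over the assignments whose classes are $c$. This defines a law $Q^\circ$ for $(G^\circ,c)$. The proofs of Lemma 1(a) and (b) apply to it, so
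$$\mathbb E[-\log Q^\circ(G^\circ,c)]\le\mathrm{Ent}(G^*,c)+(48K^2+2\delta)\log n.$$
By Lemma 1(c), $\mathrm{Ent}(G^*,c)\le\mathrm{Ent}(G^\circ,c)+2\delta\log n+1$. Hence $Q^\circ$ has redundancy at most $(48K^2+4\delta)\log n+1$ for $(G^\circ,c)$.

Now add each reserved pair to a sample from $Q^\circ$, independently with probability $w/n$. The resulting graph law $\widetilde Q$ is a mixture of SBMs with $4K$ blocks. The divergence of $\mathrm{Bernoulli}(s)$ from $\mathrm{Bernoulli}(t)$ is at most $s\log_+(s/t)+2t$ when $t\le1/2$. By the chain rule and convexity, the reserved pairs therefore add at most the integral term to the divergence. Forgetting $c$ can only reduce it. Finally, Lemma 1(a) gives $Q\ge n^{-48K^2}\widetilde Q$. ∎

### E. A hierarchy of hubs

Fix the constants
$$q=\min\{p-1,1\},\qquad\beta=\frac q{20},\qquad b=\frac{q\beta}{16},$$
and put $D_j=L_j^{1+q^2/100}$. Start with $B_{J+1}=X$ and $\gamma_{J+1}=1$. For $j=J,\dots,1$, set $w_j=bL_j/\gamma_{j+1}$. Call a function $f\ge0$ on $X$ *$j$-light* if
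$$\|f\|_p\le D_j\qquad\text{and}\qquad\int_{B_{j+1}}f^p\,d\mu\le\gamma_{j+1}w_j^p.\tag{4}$$
Then define
$$B_j=\{x:W(x,\cdot)\text{ is not $j$-light}\},\qquad\gamma_j=\min\Big\{1,\frac{2d^p}{\gamma_{j+1}w_j^p}\Big\}.$$

Since $d\ge1$, downward induction gives $\gamma_j\ge L_j^{-O(1)}$. Hence
$$(bL_j)^p\le\gamma_{j+1}w_j^p\le w_j^p\le D_j^p.$$
Markov's inequality now gives $\mu(B_j)\le\gamma_j$. If $x\in B_j$, then $\|W(x,\cdot)\|_p>bL_j>D_{j+1}$, so $B_j\subset B_{j+1}$. Unwinding the recursion for $\gamma_j$ gives
$$\gamma_2=O\Big(\prod_{j=2}^J\rho_j^{\,p(p-1)^{j-2}}\Big),\qquad nd^pw_1^{1-p}=O(\Phi_J).\tag{5}$$
Here, when $d>L_j$, we use $\gamma_j\le1$ and the fact that $\rho_i=1$ for all $i\ge j$.

Let $B_0=\{x:\|W(x,\cdot)\|_p>D_1\}$, a subset of $B_1$. Our four classes are
$$B_0,\qquad B_1\setminus B_0,\qquad B_2\setminus B_1,\qquad X\setminus B_2.$$
Let $R$ be the union of $B_0\times X$, $B_1\times B_2$ and their transposes. Then
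$$\mu^2(R)\le2(d/D_1)^p+2\gamma_1\gamma_2\le6(d/w_1)^p.$$
Using $z\log_+z\le z^p/(p-1)$ and (5), we obtain
$$n\int_R\Big(W\log_+\frac W{w_1}+2w_1\Big)\,d\mu^2=O(nd^pw_1^{1-p})=O(\Phi_J).\tag{6}$$

It remains to show that the unreserved pairs cost no more than this. Put
$$h=L_1^{(p+1)/(p-1)},\qquad U=\min\{W,h\}\,\mathbf 1_{R^c},\qquad\Lambda=h^2.$$
The row $U(x,\cdot)$ is $j$-light whenever $x\notin B_j$. Moreover, *every* row of $U$ is $1$-light. Indeed, rows in $B_0$ vanish, while rows in $B_1\setminus B_0$ have norm at most $D_1$ and vanish on $B_2$.

### F. How much a neighborhood reveals

Take a branching tree with $\mathrm{Poisson}(\Lambda)$ offspring. Its root is at level $1$, and it is cut off at level $J+1$. Give the root state $x$, and give the other vertices independent states from $\mu$. An edge whose ends have states $y,y'$ carries an independent *bit*, equal to $1$ with probability $U(y,y')/\Lambda$.

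A vertex at level $j\ge2$ *reveals* if its state lies in $B_j$. Thus all vertices at level $J+1$ reveal. The *view* of a revealing vertex is its state. The view of any other vertex, including the root, is the multiset of pairs (bit, view) of its children. Let $\mathcal V_j(x)$ be the law of this multiset at a vertex with level $j$ and state $x$. All these laws live on countable sets.

Call a family of laws $(P_x)$ *$(T,\eta)$-flat* if there are a probability law $\nu$ and a function $0\le F\le T$ such that, for every $x$,
$$F(x,t)\nu(t)\le P_x(t)\ \text{ for all }t,\qquad\sum_tF(x,t)\nu(t)\ge1-\eta.$$
Flatness is preserved when the same random map is applied to every $P_x$.

**Lemma 3.** *(a) For $1\le j\le J$, the laws $\mathcal V_j(x)$ for which $U(x,\cdot)$ is $j$-light form an $(L_{j-1}^\beta,L_{j-1}^{-q\beta/4})$-flat family.*

*(b) Suppose instead that every child of the root reveals. Then the laws of the root's view for $x\notin B_2$ are $(n^\beta,n^{-q\beta/4})$-flat.*

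*Proof.* Let $Z$ be the likelihood ratio of a Poisson process with intensity $f$ against one with a *reference* intensity $g$. Under the first process,
$$\log\mathbb EZ^q=\sum g\,\varphi(f/g),\qquad\varphi(z)=z^{1+q}-1-(1+q)(z-1).\tag{7}$$
We have $\varphi(z)\le z^p+2$. Since $z^q\le1+q(z-1)$, we also have $\varphi(z)\le(z-1)^2$.

We prove (a) by downward induction. Write $L=L_j$, $D=D_j$ and $B=B_{j+1}$. For children with state $y\notin B$, the induction hypothesis supplies $\nu$ and $F\le T:=L^\beta$ with
$$\eta(y):=1-\sum_tF(y,t)\nu(t)\le L^{-q\beta/4}.$$
For $y\in B$, put $F(y,\cdot)=0$ and $\eta(y)=1$. When $j=J$ we have $B=X$, so no hypothesis is needed.

Let a child with state $y$ issue a *report*. It reports the view $t$ with probability $F(y,t)\nu(t)$, and it reports its state $y$ with probability $\eta(y)$. Its view can be generated from the report alone, by sampling from the remaining part of its law in the second case. It therefore suffices to prove flatness for the multiset of pairs (bit, report). This is a Poisson process. We choose a reference on each of its four parts and bound the contribution to (7).

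1. *Bit 0.* Let $\pi$ be the law of a child's report. The intensity is $\Lambda\pi-\lambda_x$ for some $0\le\lambda_x\le h\pi$. With reference $\Lambda\pi$, the contribution is at most $h^2/\Lambda=1$.

2. *Bit 1 and a state $y\in B$.* The intensity is $U(x,y)\mu(y)$. With reference $w_j\mu(y)$, (4) bounds the contribution by $3\gamma_{j+1}w_j=3bL$.

3. *Bit 1 and a state $y\notin B$.* The intensity is $U(x,y)\eta(y)\mu(y)$. With reference $D\eta(y)\mu(y)$, the contribution is at most $3DL^{-q\beta/4}=o(L)$, since $q\beta/4=q^2/80$.

4. *Bit 1 and a view $t$.* The intensity is $f_x(t)\nu(t)$, where
$$f_x(t)=\sum_yU(x,y)F(y,t)\mu(y)\le TD.$$

For the fourth part we use a short list of references. Truncating $U(x,\cdot)$ at $DL^{1/8}$ changes $f_x$ by at most $DL^{-q/8}$ in $L^1(\nu)$, by (4). The operator $L^2(\mu)\to L^2(\nu)$ with kernel $F$ has squared Hilbert–Schmidt norm at most $T$. Its $i$th singular value is thus at most $\sqrt{T/i}$. Put
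$$\ell=\lceil\sqrt L\,\rceil,\qquad r=DL^{1/8}\sqrt{T/\ell}\le DL^{-1/10}.$$
The images of the truncated rows lie within distance $r$ of a ball of dimension at most $\ell$ and radius $r\sqrt\ell$. That ball is covered by $(3\sqrt\ell)^\ell=e^{o(L)}$ balls of radius $r$.

The light rows therefore fall into $e^{o(L)}$ groups. Within a group, the functions $f_x$ differ in $L^1(\nu)$ by at most $4r+2DL^{-q/8}\le6DL^{-q/10}$. Choose one member $f'$ of each group, and use the reference $(f'+\epsilon D)\nu$ with $\epsilon=L^{-q/40}$. The contribution is at most
$$\sum_t\nu(t)\frac{2(f_x-f')^2+2\epsilon^2D^2}{\epsilon D}\le\frac{12\,TDL^{-q/10}}\epsilon+2\epsilon D=14DL^{-q/40}=o(L).$$

Altogether, $\log\mathbb EZ^q\le3bL+o(L)\le q\beta L/4$. By Markov's inequality, $Z\le e^{\beta L/2}$ except with probability $e^{-q\beta L/4}$. Restricted to that event, the law of the process is at most $e^{\beta L/2+o(L)}$ times the uniform mixture of the reference laws. Since $e^L=L_{j-1}$, this proves (a).

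For (b), use the references $\Lambda\mu$ for bit 0 and $D_2\mu$ for bit 1. Then (7) is at most $1+3D_2=o(\log n)$, and the same last step applies. ∎

The next lemma is the form of soft covering that we need.

**Lemma 4.** *Let $(P_x)$ be $(T,\eta)$-flat, and let $s_1,\dots,s_K$ be i.i.d. with any law $\mu'$ on its index set. Then*
$$\mathbb E\Big\|\frac1K\sum_iP_{s_i}-\int P_x\,d\mu'\Big\|_1\le2\eta+\sqrt{T/K}.$$

*Proof.* Replacing each $P_x$ by $F(x,\cdot)\nu$ costs at most $2\eta$. By Cauchy–Schwarz, the rest is at most $\big(K^{-1}\sum_t\nu(t)\,\mathbb EF(s_1,t)^2\big)^{1/2}\le\sqrt{T/K}$. ∎

### G. Replacing states by blocks

**Lemma 5.** *Let $K=\lceil n^{1/4}\rceil$. A sample from $P_U$ can be coupled with a mixture of classed SBMs so that the classes agree and the expected number of differing pairs is $n^{1-\Omega(1)}$.*

*Proof.* Let $\mu_a$ be $\mu$ conditioned on class $a$, ignoring classes of measure zero. Draw the following independently:

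- an Erdős–Rényi graph $H$ with edge probability $\Lambda/n$;
- for each vertex $v$, a private state from $\mu$, with class $c_v$, and a uniform index $i_v\in[K]$;
- for each class $a$, a codebook $s_{a,1},\dots,s_{a,K}$ of independent samples from $\mu_a$.

A *free* vertex uses its private state, and a *tied* vertex uses $s_{c_v,i_v}$. Give the edges of $H$ bits as in Section III-F, and keep the edges with bit 1. When all vertices are free, the graph has law $P_U$. When all are tied, it is a classed SBM given the codebooks.

We tie the vertices one at a time, in two sweeps through $[n]$. The first sweep ties a vertex if its class lies in $B_2$. The second ties the remaining vertices.

Fix one step, at a vertex $v$. Let $E_v$ be the set of edges of $H$ with an endpoint within distance $J-1$ of $v$. Breadth-first exploration gives two standard facts: $\mathbb E|E_v|^2\le(\log n)^{O(1)}$, and the shape of $E_v$ is within total variation $(\log n)^{O(1)}/n$ of the tree in Section III-F.

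Let $Y$ be the bits on $E_v$. Let $\mathcal G$ consist of $H$, all classes, all codebooks and all other bits. The step does not change the law of $\mathcal G$. We claim that it changes the law of $(\mathcal G,Y)$ by $n^{-\Omega(1)}$ in total variation.

To prove this, condition on $H$, on the indices of the vertices other than $v$, and on $c_v=a$. We may assume that the current sweep treats class $a$. Except with probability $n^{-\Omega(1)}$, the set $E_v$ is a tree with at most $\sqrt K$ vertices, and its nonroot vertices have distinct indices.

Let $S$ list the first $K'=K-\lceil\sqrt K\rceil$ entries of codebook $a$ whose indices are not among these. The nonroot states in the tree are then i.i.d. with law $\mu$, and independent of $S$. Before the step, the state of $v$ has law $\mu_a$ and is independent of $S$. After the step it is a uniform entry of $S$, apart from the event that $i_v$ points outside $S$. That event has probability $O(K^{-1/2})$.

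Explore the tree from $v$, reading bits and stopping at vertices that reveal. In the first sweep use the rule of Section III-F. In the second let every child of $v$ reveal. Let $V$ record the bits read and the states revealed, with their positions. Let $A$ be the set of explored vertices that do not reveal, including $v$.

Every edge of $H$ that meets $A$ has its bit recorded in $V$. In the first sweep, the states on $A\setminus\{v\}$ lie outside $B_2$, because the sets $B_j$ are nested. These vertices thus have a known class and are still free. In the second sweep, $A=\{v\}$.

It follows that the conditional law of $(\mathcal G,Y)$ given $(S,V)$ is the same before and after the step. In both cases we fix $S$, the revealed states, and the classes and codebook entries they determine. We then draw the other variables outside $A$ from their prior, and generate the unread bits, none of which involves a state on $A$.

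It therefore suffices to compare the two laws of $(S,V)$. Their distance depends only on the shape of the tree. We may average it over the Poisson tree, at a cost of $(\log n)^{O(1)}/n$. On that tree, the pair (shape, $V$) is obtained up to isomorphism from the root's view by attaching independent subtrees below the revealing vertices.

In the first sweep, Lemma 3(a) applies with $j=1$, since all rows of $U$ are $1$-light. In the second sweep, Lemma 3(b) applies. Lemma 4 bounds the distance by
$$2n^{-q\beta/4}+\sqrt{n^\beta/K'}=n^{-\Omega(1)},$$
which proves the claim.

Now couple the two laws so that $\mathcal G$ always agrees and $Y$ differs with probability $n^{-\Omega(1)}$. The graphs can differ only on $E_v$. By Cauchy–Schwarz, the expected number of differing pairs is $n^{-\Omega(1)}$. Composing the $2n$ couplings proves the lemma. ∎

*Proof of the upper bound in Theorem 1.* Using the same states, we can couple $G^\circ$ with a sample from $P_U$ so that the expected number of differing pairs is at most
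$$n\int W\,\mathbf 1_{W>h}\,d\mu^2\le nd^ph^{1-p}=nd^pL_1^{-p-1}.$$
With Lemma 5, this lets us apply Lemma 2 with $\delta=nd^pL_1^{-p-1}+n^{1-\Omega(1)}$ and $w=w_1$. Since $\Phi_J\ge nd^pL_1^{-p}$, we have $(4\delta+96K^2)\log n+1=O(\Phi_J)$. The integral term is $O(\Phi_J)$ by (6). ∎

## IV. Bayesian model selection against richer models

We now show that no other model, whatever its states and priors, improves substantially on the worst case of the vanilla code. We then draw the consequences for model selection.

### A. A lower bound for every model

We build a kernel in levels, so that the state of a vertex can be read from its neighbors one level down. The top level carries a large amount of random information, which every code must pay for.

**The kernel.** Put $I=J+2$. For $1\le j\le I+1$, level $j$ has mass $\pi_j$, shared equally among $M_j=2\lceil L_{j-1}^3\rceil$ states. Level $I+2$ is a single state of mass $\pi_{I+2}=1/2$. Any leftover mass has no edges. Write $M=M_{I+1}$. For $j\le I+1$, set
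$$d_j=1000\max\{d,M^3,L_j\},\qquad a_j=d/d_j,\qquad\pi_j=\epsilon_j\,\pi_{j+1}^{p-1}a_j^p,$$
where the $\epsilon_j$ are small positive constants. Note that $a_1\le\dots\le a_{I+1}\le1$.

For $j\le I$, each state $s$ of level $j$ owns a set $S_s$ containing half the states of level $j+1$. Set $W(s,t)=2d_j/\pi_{j+1}$ for $t\in S_s$. Between the $i$th state of level $I+1$ and the state of level $I+2$, set $W=2i\,d_{I+1}/M$. Make $W$ symmetric, and zero elsewhere.

For $2\le j\le I$, fix the sets so that they come in complementary pairs and any two share at most $0.3M_{j+1}$ states. A random choice has this property by Hoeffding's inequality [24], because $\log M_j=O(L_j)=o(M_{j+1})$. The sets of level $1$ are independent and uniformly random. They form our prior on kernels.

We choose $\epsilon_{I+1},\dots,\epsilon_1$ in turn so that $\sum_j\epsilon_j\le2^{-p-1}$ and
$$\frac{\pi_jd_j}{\pi_{j+1}d_{j+1}}=\epsilon_j\,\pi_{j+1}^{p-2}a_j^{p-1}a_{j+1}\le\frac1{200}\qquad(j\le I).\tag{8}$$
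For $p\ge2$ this is clearly possible. For $p<2$, downward induction gives $\pi_{j+1}=\Omega\big(a_{j+1}^{p/(2-p)}\big)$. The coefficient of $\epsilon_j$ in (8) is then $O((a_j/a_{j+1})^{p-1})=O(1)$, so it is possible again. The masses sum to at most $1$, and
$$\|W\|_p^p\le\sum_{j\le I+1}2\pi_j\pi_{j+1}\Big(\frac{2d_j}{\pi_{j+1}}\Big)^p=2^{p+1}d^p\sum_j\epsilon_j\le d^p.$$

**Reading the states.** For adjacent vertices $u,v$ and $2\le j\le I+1$, we define a guess $\hat s_j(v\mid u)$ for the state of $v$. It uses only the graph and the fixed sets.

At level $I+1$, choose the $i$ for which $d_I\pi_I/\pi_{I+1}+i\,d_{I+1}/M$ is closest to $\deg(v)-1$. At a level $j\le I$, choose the state $s$ whose set $S_s$ contains the most guesses $\hat s_{j+1}(z\mid v)$, as $z$ ranges over the neighbors of $v$ other than $u$. Break ties by a fixed rule.

Since $W\le(\log n)^{O(1)}$, the exploration of a vertex's neighborhood to depth $I+1$ can be coupled with the multitype Poisson branching process of $W$, with failure probability $o(1)$. In that process, let $e_j$ be the largest probability that the guess at a level-$j$ vertex is wrong, over all its states and all choices of the top sets. We claim that $e_j=o(1)$.

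At level $I+1$, the number of children is Poisson with exactly the mean used in the rule, because the sets of level $I$ come in complementary pairs. Its variance is at most $2d_{I+1}$. Chebyshev's inequality gives $e_{I+1}\le8M^2/d_{I+1}=o(1)$.

At a level $2\le j\le I$, a vertex with state $s$ has $N\sim\mathrm{Poisson}(d_j)$ children at level $j+1$, with independent uniform states in $S_s$. By (8), its number of other children is Poisson with mean at most $d_j/100$. With probability $1-o(1)$, all of the following hold:

- $N\ge d_j/2$, and there are at most $N/20$ other children.
- At most $N/20$ of the $N$ children are guessed wrongly. This follows from Markov's inequality and $e_{j+1}=o(1)$.
- Every other set $S_{s'}$ contains at most $0.75N$ of their true states. By Hoeffding's inequality, this fails with probability at most $M_je^{-0.045N}=o(1)$.

The true state then scores at least $0.95N$, and every other state scores at most $0.85N$. This proves the claim.

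**The test.** For any vertex $v$, let $\Sigma(v)$ be the set of guesses $\hat s_2(z\mid v)$ over its neighbors $z$. Say that $v$ *fits* a level-1 state $s$ if $|\Sigma(v)|\ge d_1/3$ and at least $90\%$ of $\Sigma(v)$ lies in $S_s$. Let $\mathcal E$ be the event that there are $\ell=\lceil n\pi_1/2\rceil$ distinct vertices fitting $\ell$ distinct states, respectively.

Here $d_1=1000\log n$. With probability $1-o(1)$, a level-1 vertex has between $d_1/2$ and $2d_1$ neighbors, at most $5\%$ of them are guessed wrongly, and their states are distinct. The last property holds because $d_1^2=o(M_2)$. Such a vertex fits its own state.

With probability $1-o(1)$ there are $(1+o(1))n\pi_1$ level-1 vertices, and their states are distinct since $M_1=2n^3$. Markov's inequality bounds the number that fail to fit. Hence $\mathcal E$ has probability $1-o(1)$ under the joint law of $(W,G)$.

Now let $G$ have an arbitrary law $Q'$, independent of $W$. Given $G$, a fixed vertex fits a fixed state with probability at most
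$$\exp\big(-2(0.4)^2d_1/3\big)\le n^{-100},$$
by Hoeffding's inequality for sampling without replacement [24]. These events are independent for distinct states. So $\mathcal E$ has probability at most $(n\cdot2n^3\cdot n^{-100})^\ell\le n^{-\ell}$.

*Proof of the lower bound in Theorem 1.* The prior average of $\mathrm{KL}(P_W\|Q')$ is the divergence between the two laws of $(W,G)$ just considered. Data processing on the event $\mathcal E$ gives
$$\sup_W\mathrm{KL}(P_W\|Q')\ge(1-o(1))\,\ell\log n-\log2\ge\tfrac14\,n\pi_1\log n.$$
The mass $\pi_1$ is a constant times $\prod_{j\le I+1}a_j^{p(p-1)^{j-1}}$. For $j\le J+1$ we have $M^3\le L_j$, so $a_j=\rho_j/1000$. For larger $j$ we have $a_j\ge a_{J+1}$. Since $\rho_1\log n=d$, the bound is at least $C^{-1}\rho_{J+1}^{C}\Phi_J$. ∎

### B. Bayes factors

Any Bayesian network model with proper priors has an evidence $Q'$ that is a probability law on graphs. Theorem 1 limits how far it can get ahead of the vanilla SBM.

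**Corollary 1.** *Under the assumptions of Theorem 1, for every law $Q'$ and every $W\in\mathcal W(p,d)$,*
$$\mathbb E_{G\sim P_W}\log_+\frac{Q'(G)}{Q(G)}\le C\Phi_J+2.$$

*Proof.* For any law $Q''$ we have $\mathbb E\log_+(Q''/P_W)\le\mathbb E(Q''/P_W)\le1$. Taking $Q''=Q$ gives $\mathbb E\log_+(P_W/Q)\le\mathrm{KL}(P_W\|Q)+1$. Add the bound for $Q''=Q'$. ∎

At bounded $d$, no competitor therefore gains a constant number of nats per vertex in expectation, even if it knows the true kernel. Taking $Q'=P_W$ shows that the bound is as sharp as Theorem 1.

### C. The degree-corrected block model

Heavy tails alone do not produce the worst case. When the source is a DC-SBM with few blocks, a simple rounding argument gives a much smaller bound.

Let $(g_v,\theta_v)$ be i.i.d. with any law on $[k]\times[0,\infty)$ such that $\mathbb E\theta_v<\infty$. Join $u$ and $v$ when an independent Poisson variable with mean $\theta_u\theta_v\omega_{g_ug_v}/n$ is positive. Call the resulting law $P_{DC}$.

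**Proposition 1.** *If $\mathbb E[\theta_u\theta_v\omega_{g_ug_v}]\le d$, $1\le d\le\log n$ and $k\le n^{1/3}$, then*
$$\mathrm{KL}(P_{DC}\|Q)=O\big(k\sqrt{nd}\,\log^{3/2}n\big),$$
*with an absolute constant.*

*Proof.* Rescale $\theta$ and $\omega$ so that $\theta$ has mean $1$ in each block where its mean is nonzero. Set $\theta$ to zero outside $[n^{-5},n^5]$. This changes the graph with probability at most $2dn^{-4}$, so it changes at most one pair in expectation. By Lemma 1(b) and (c), the redundancy changes by $O(\log n)$.

Next round each remaining $\log\theta$ to the nearest multiple of $1/K$. A Poisson mean $\lambda$ becomes $\lambda e^s$ with $|s|\le1/K$, at a divergence of $\lambda(e^s-1-s)\le\lambda/K^2$. The total divergence is at most $nd/K^2$.

The rounded model is an SBM with $O(kK\log n)$ blocks. Lemma 1(a) gives redundancy $nd/K^2+O(k^2K^2\log^3n)$. Take $K=\lceil(nd/(k^2\log^3n))^{1/4}\rceil$. ∎

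By the proof of Corollary 1, the same bound holds for the expected log Bayes factor in favor of degree correction, under any proper prior on the weights. For fixed $k$, degree correction thus gains at most about $\sqrt{nd}$ nats over the full vanilla evidence on its own data, up to logarithmic factors. The larger rate of Theorem 1 arises from hubs that differ in whom they connect to, as well as in their degrees.

## References

[1] X. Yan, "Bayesian model selection of stochastic block models," arXiv:1605.07057, 2016.

[2] P. W. Holland, K. B. Laskey and S. Leinhardt, "Stochastic blockmodels: First steps," *Social Networks*, 1983.

[3] B. Karrer and M. E. J. Newman, "Stochastic blockmodels and community structure in networks," *Phys. Rev. E*, 2011.

[4] E. M. Airoldi, D. M. Blei, S. E. Fienberg and E. P. Xing, "Mixed membership stochastic blockmodels," *J. Mach. Learn. Res.*, 2008.

[5] P. D. Hoff, A. E. Raftery and M. S. Handcock, "Latent space approaches to social network analysis," *J. Amer. Statist. Assoc.*, 2002.

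[6] P. Grünwald, *The Minimum Description Length Principle*, MIT Press, 2007.

[7] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inf. Theory*, 1973.

[8] E. Côme and P. Latouche, "Model selection and clustering in stochastic block models with the exact integrated complete data likelihood," arXiv:1303.2962.

[9] T. P. Peixoto, "Bayesian stochastic blockmodeling," arXiv:1705.10225.

[10] A. Cerqueira and F. Leonardi, "Strong consistency of Krichevsky–Trofimov estimator for the number of communities in the stochastic block model," arXiv:1804.03509.

[11] E. Abbe, "Graph compression: The effect of clusters," *Allerton Conference*, 2016.

[12] A. Bhatt, Z. Wang, C. Wang and L. Wang, "Universal graph compression: Stochastic block models," arXiv:2006.02643.

[13] P. Delgosha and V. Anantharam, "Universal lossless compression of graphical data," *IEEE Trans. Inf. Theory*, 2020.

[14] P. Delgosha and V. Anantharam, "A universal lossless compression method applicable to sparse graphs and heavy-tailed sparse graphs," *IEEE Trans. Inf. Theory*, 2023.

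[15] B. Bollobás, S. Janson and O. Riordan, "The phase transition in inhomogeneous random graphs," *Random Structures Algorithms*, 2007.

[16] C. Borgs, J. T. Chayes, H. Cohn and Y. Zhao, "An $L^p$ theory of sparse graph convergence I," *Trans. Amer. Math. Soc.*, 2019.

[17] S. C. Olhede and P. J. Wolfe, "Network histograms and universality of blockmodel approximation," *Proc. Natl. Acad. Sci.*, 2014.

[18] O. Klopp, A. B. Tsybakov and N. Verzelen, "Oracle inequalities for network models and sparse graphon estimation," *Ann. Statist.*, 2017.

[19] C. Borgs, J. T. Chayes, H. Cohn and S. Ganguly, "Consistent nonparametric estimation for heavy-tailed sparse graphs," *Ann. Statist.*, 2021.

[20] B. Bollobás and O. Riordan, "Sparse graphs: Metrics and random models," arXiv:0812.2656.

[21] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

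[22] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[23] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[24] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
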